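# Cellular learning automata that reach a compatible point in logarithmic time on networks of polynomial growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Cellular learning automata (CLA) with potential local rules are known to approach compatible points, or Nash equilibria, in the limit. However, one improvement can trigger another across the whole network, so the time until every cell is satisfied can be polynomial in the number $n$ of cells. This paper shows that such cascades can be prevented without exchanging messages.

We consider anonymous synchronous cells that receive independent noisy reinforcements on a network of polynomial growth. Lattices and wireless networks of bounded density are examples. For every exact potential rule with bounded payoffs and every fixed $\varepsilon>0$, the proposed CLA reaches, with probability $1-\delta$, a configuration in which no cell can gain more than $\varepsilon$. It takes $O(\log(n/\delta))$ rounds when cells observe their neighbors' actions, and this order is optimal. It takes $O(\log^4(n/\delta))$ rounds when cells see only their own reinforcements. The cells need bounds on the growth and on $n/\delta$.

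The constants are exponential in a polynomial of the density, the number of actions and $1/\varepsilon$, and we prove that an exponential constant is unavoidable. We also show that schemes which make only improving moves can need $\Omega(\sqrt n)$ rounds on a planar lattice, even from a random start. As an application, multi-radio wireless networks of bounded density reach an exact equilibrium of the channel sharing game in logarithmic time when nodes observe their neighbors' channels.

**Keywords:** Cellular learning automata, Potential games, Convergence time, Multi-radio channel assignment

## 1. Introduction

A cellular learning automaton places a learner at each vertex of a network and reinforces it according to the actions played in its neighborhood [1]. The usual goal is a compatible point, at which no cell benefits from changing its action alone [1, 2]. Vafashoar and Meybodi [3] let each cell play a subset of its actions and receive one signal for each of them. They showed that their model MCLA, in which cells observe their neighbors, approaches the set of equilibria when the local rules admit a potential [4]. They also argued that a CLA is fast because all cells update at once, but gave no bound on the convergence time.

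Simultaneous updating does not by itself give speed. Suppose that each cell on a path wants to switch on as soon as one of its neighbors is on. A single switch at one end then starts a cascade that lasts $n$ rounds. At any moment almost every cell is satisfied, so guarantees on the average cell or on the total potential do not detect the problem.

Several works have studied convergence in this setting. Penna and Viennot [5] bounded the time of independent lazy better responses by a linear function of $n$. Babichenko and Tamuz [6] proved that, on slowly growing graphs, each player changes its action a bounded number of times along a better response path. This does not limit when the last change happens. Hirvonen et al. [7] derived lower bounds for best responses from distributed computing.

The closest work is that of Balliu et al. [8]. They solve local potential problems in $O(\log^6 n)$ rounds on every graph of bounded degree. Their nodes know their part of the problem exactly, exchange messages of unlimited size, form clusters, and optimize each cluster centrally. On networks of polynomial growth, these messages could be encoded in actions at a further polylogarithmic cost. Their work leaves open whether logarithmic time is possible, and whether the communication is needed at all.

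This paper answers both questions for networks whose balls of radius $R$ contain at most $\Lambda R^d$ cells.

- After a number of rounds that does not depend on $n$, cells that see only their own noisy payoffs reach a configuration that cannot support a long cascade (Theorem 1).
- Lazy best responses then satisfy all cells, up to a fixed tolerance. The total time is $O(\log n)$ with the observations used by MCLA, and $O(\log^4 n)$ without them (Theorem 2).
- The order $\log n$ is optimal, improving moves alone do not suffice, and the constant factor must be exponential in the local parameters (Theorem 3).

In the first period, random groups of adjacent cells experiment while their neighbors stay still. Each cell charges itself a small cost, called friction, for leaving its previous action, and the friction is raised in stages.

We take from [8] the idea of making joint improvements under increasing thresholds. The groups use a form of payoff-based log-linear learning [9, 10]. The exponentially weighted potential in the analysis comes from [6], and the excess function is modeled on Ekeland's variational principle [11]. The new ingredient is a local supermartingale which shows that uncoordinated random groups reduce the excess geometrically, at fixed times and nearly independently in distant places.

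## 2. Preliminaries

### 2.1. Multi-reinforcement cellular learning automaton

The cells are the $n$ vertices of a graph, and $B(i,R)$ is the ball of radius $R$ around cell $i$. Each cell has at most $r$ simple-actions and a set $A_i$ of allowed subsets of them, called super-actions. Hence $|A_i|\le 2^r$. A configuration $x$ assigns a super-action to every cell.

In each round, all cells play. A cell receives one signal for each simple-action that it played and combines the signals into a payoff in $[0,1]$, for instance by averaging. The law of this payoff depends only on the super-actions played in $B(i,1)$, and its mean is denoted by $u_i(x)$. Given the configuration, the payoffs are independent of each other and of the past.

The cells count rounds. They do not know the functions $u_i$, and they have no identifiers, coordinates or shared randomness. We consider two kinds of feedback.

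- An **observing** cell sees its payoff and the super-action of each neighbor, as in MCLA.
- A **payoff-based** cell sees only its own signals.

A configuration $x$ is **$\varepsilon$-compatible** if $u_i(a,x_{-i})\le u_i(x)+\varepsilon$ for every cell $i$ and every $a\in A_i$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le 1/2$.

### 2.2. Potential local rules

We assume that there is a function $\psi$ such that

$$u_i(a,x_{-i})-u_i(x)=\psi(a,x_{-i})-\psi(x)$$

for all $i$, $a$ and $x$. In particular, changing one cell changes $\psi$ by at most 1.

Let $D(x,y)$ be the set of cells on which $x$ and $y$ differ. When $x$ is understood, $y|P$ denotes the configuration that equals $y$ on $P$ and $x$ elsewhere.

**Lemma 1.** Up to a constant, $\psi=\sum_i\varphi_i$, where $|\varphi_i|\le1$ and $\varphi_i$ depends only on $B(i,1)$. If $D(x,y)$ is the union of disjoint, pairwise non-adjacent sets $P_s$, then

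$$F(y)-F(x)=\sum_s\big(F(y|P_s)-F(x)\big)\qquad(1)$$

for $F=\psi$ and for each $F=\varphi_i$.

*Proof.* Order the cells, fix a configuration $o$, and put

$$\varphi_i(x)=\psi(x_{\le i},o_{>i})-\psi(x_{<i},o_{\ge i}).$$

The sum of these terms telescopes, and each term is a difference of two values of $u_i$. This proves the first claim.

To obtain Eq. (1) for $\psi$, change the cells one at a time. Each increment depends only on the neighborhood of the changed cell. The same holds for $\psi$ with some coordinates fixed, and hence for $\varphi_i$. ∎

### 2.3. Networks of polynomial growth

We assume that, for some integers $\Lambda\ge2$ and $d\ge1$,

$$|B(i,R)|\le\Lambda R^d\quad\text{for all } i \text{ and all integers } R\ge1.\qquad(2)$$

The dimension $d$ is fixed, and all polynomials below may depend on it. Degrees are smaller than $\Lambda$. Therefore a given cell lies in at most $(e\Lambda)^{s-1}$ connected sets of size $s$ [12].

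The next lemma is the usual ball-growing argument [13].

**Lemma 2.** For $0<\eta\le1$ there is an integer $k$, polynomially bounded in $\Lambda$ and $1/\eta$, with the following property. Every set $Y$ of cells can be partitioned into sets $P_1,Z_1,P_2,Z_2,\dots$ such that:

- the sets $P_s$ are nonempty, connected and pairwise non-adjacent;
- each $P_s\cup Z_s$ is connected and has at most $k$ cells;
- $|Z_s|\le\eta|P_s|$.

*Proof.* Take a cell of $Y$, and let $B_t$ be its ball of radius $t$ in the subgraph induced by $Y$. Choose the least $t\ge0$ with $|B_{t+1}|\le(1+\eta)|B_t|$. If $t\ge1$, then $(1+\eta)^t\le|B_t|\le\Lambda t^d$, so $t$ is polynomially bounded. Put $P_1=B_t$ and $Z_1=B_{t+1}\setminus B_t$, remove both sets from $Y$, and repeat. ∎

## 3. Reinforcement learning with friction

### 3.1. The preparation algorithm

Each cell keeps a current choice, called its **anchor**. The algorithm in Fig. (1) changes the anchors during $m$ phases of $\tau$ epochs each. It uses only the cell's own payoffs.

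```
Algorithm I (cell i, with an arbitrary initial anchor x_i)
For phase l = 0, ..., m-1, set the friction μ = (12l+8)η and run τ epochs.
In each epoch:
  1. Become active with probability p.
     An inactive cell plays x_i throughout the epoch.
  2. An active cell sets z = x_i and performs I steps of 2M rounds each:
     a. With probability 1-ζ, play z throughout the step.
     b. Otherwise draw z' uniformly from A_i. Play z for M rounds and z'
        for M rounds, and let û and û' be the average payoffs. Put
            gain = û' - û - μ(1[z' ≠ x_i] - 1[z ≠ x_i]).
        Replace z by z' with probability min{1, exp(β·gain)}.
  3. An active cell sets x_i = z.
```
Figure 1. Pseudocode of the preparation algorithm.

The parameters are chosen as follows. For an integer $m\ge1$, put

$$\eta=\frac{\varepsilon}{128m},\qquad p=\frac1{6\Lambda},$$

and take $k$ from Lemma 2. For an integer $K\ge k$, put

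$$\gamma=\frac{\eta}{6\Lambda K^2},\quad R=\Big\lceil \frac K\gamma\Big\rceil,\quad N=\Lambda(R+1)^d,\quad \tau=\lceil2N(12\Lambda)^k\rceil,\quad\sigma=6\Lambda K2^{-K}.$$

Let $K$ be the least such integer with

$$2^m m\tau\cdot4N\sigma\le\eta.\qquad(3)$$

The left side is at most $2^{m-K}(12\Lambda)^k$ times a polynomial in $K,\Lambda,m,1/\varepsilon$. Hence $K$, $R$ and $N$ are polynomially bounded in $\Lambda,m,1/\varepsilon$. The same is true of

$$R'=2(R+K+1),\qquad N'=\Lambda R'^{\,d},\qquad \Theta=\frac{16N'}\varepsilon,\qquad\Gamma=e\Lambda\sum_{t\ge1}t^de^{-t/\Theta}.$$

We can therefore fix $m=O(\log(\Lambda/\varepsilon))$ such that

$$\delta_0:=\frac{3N}{2^m\eta}\le\frac1{2\Gamma}.\qquad(4)$$

The remaining parameters $\beta,\zeta,I,M$ are given by Lemma 3. No parameter depends on $n$.

### 3.2. Convergence analysis of the preparation algorithm

Consider an epoch with friction $\mu$. Let $x$ and $x'$ be the anchors before and after it. A **cluster** is a connected component of the active cells. Define

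$$h_\lambda(y)=\psi(y)-\psi(x)-\lambda|D(x,y)|,\qquad H_C=\max\{h_\mu(y):D(x,y)\subseteq C\}\ge0.$$

A cluster $C$ is **successful** if $|C|\le K$ and $h_\mu(x'|C)\ge H_C-\eta$.

**Lemma 3.** The parameters $\beta,\zeta,I,M$ can be chosen, with $IM\le\exp(\mathrm{poly}(K,r,1/\eta))$, so that the following holds. Given the anchors and the active set, each cluster of at most $K$ cells is successful with probability at least $1-2^{-K}$.

*Proof.* The cells adjacent to a cluster $C$ play their anchors, so $C$ evolves on its own. Put $f=2^{-K}/5$ and $\beta=\eta^{-1}\ln(2^{rK}/f)$.

Consider the Metropolis chain that picks a uniform cell of $C$, proposes a uniform super-action, and accepts with probability $\min\{1,e^{\beta\Delta h_\mu}\}$. Its stationary law is proportional to $e^{\beta h_\mu}$. This law gives mass at most $2^{rK}e^{-\beta\eta}=f$ to the states with $h_\mu<H_C-\eta$.

One change alters $h_\mu$ by at most 2. So in $|C|$ steps the chain moves from any state to any given state with probability at least $\vartheta=(K2^re^{2\beta})^{-K}$. After $I_0=K\lceil\vartheta^{-1}\ln(1/f)\rceil$ or more steps, it is within $f$ of its stationary law in total variation.

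Take

$$\zeta=\frac f{4I_0K^2},\qquad I=\lceil4I_0/\zeta\rceil,\qquad M=\lceil(I\beta/f)^2\rceil.$$

The probability that some step has two proposers in $C$ is at most $IK^2\zeta^2/2\le f$. The number of steps with exactly one proposer is binomial with mean at least $2I_0$. By the Chernoff bound, it is below $I_0$ with probability at most $e^{-I_0/4}\le f$.

In a step with one proposer, that proposer is uniform in $C$, and its computed gain estimates $\Delta h_\mu$ with mean absolute error at most $M^{-1/2}$. The acceptance probability is $\beta$-Lipschitz in the gain. Hence these steps can be coupled with the Metropolis chain, with total error at most $I\beta M^{-1/2}\le f$. The five errors sum to $2^{-K}$. ∎

We next measure how much improvement remains available near a cell $v$. Put $\omega_i=e^{-\gamma\,\mathrm{dist}(v,i)}$ for $i\in B(v,R)$, and $\omega_i=0$ otherwise. Let $\psi_\omega=\sum_i\omega_i\varphi_i$, and define

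$$g_\lambda(y)=\psi_\omega(y)-\psi_\omega(x)-\lambda\sum_{i\in D(x,y)}\omega_i,\qquad X_\lambda(x)=\max_y g_\lambda(y).$$

We call $X_\lambda$ the **excess** at $v$. It depends only on the anchors in $B(v,R+1)$, a ball of at most $N$ cells. It is nonincreasing in $\lambda$, and $0\le X_\lambda\le2N$ for $\lambda\ge0$. By Lemma 1, $g_\lambda$ is additive over changes on non-adjacent sets.

**Lemma 4.** Let $x$ be any configuration and let $0\le\lambda\le1$.

(a) For every $x'$, we have $X_\lambda(x')\le X_\lambda(x)-g_\lambda(x')$.

(b) Let $C$ be connected with $|C|\le K$, let $j\in C$, and let $D(x,y)\subseteq C$. Then

$$|g_\lambda(y)-\omega_jh_\lambda(y)|\le\eta\omega_j+\sigma.$$

(c) Let $\lambda'=\mu+4\eta\le1$ and suppose that $X_{\lambda'}(x)>0$. Then there are a connected set $P\subseteq B(v,R+1)$ with $|P|\le k$ and a cell $j\in P$ such that

$$\omega_j(H_P-\eta)\ge X_{\lambda'}(x)/N-k\sigma.$$

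*Proof.* (a) Let $y$ attain $X_\lambda(x')$. Since $D(x,y)\subseteq D(x,x')\cup D(x',y)$, we have $X_\lambda(x)\ge g_\lambda(y)\ge g_\lambda(x')+X_\lambda(x')$.

(b) The difference equals

$$\sum_i(\omega_i-\omega_j)\big(\varphi_i(y)-\varphi_i(x)\big)-\lambda\sum_{i\in D(x,y)}(\omega_i-\omega_j).$$

Only cells in or adjacent to $C$ contribute. There are at most $\Lambda K$ of them, all within distance $K$ of $j$.

Note that $\gamma K\le1/2$. If $i$ and $j$ both lie in $B(v,R)$, then $|\omega_i-\omega_j|\le2\gamma K\omega_j$. If only one of them does, its weight is at most $e^{-\gamma(R-K)}\le2\cdot2^{-K}$. The difference is therefore at most $3\Lambda K(2\gamma K\omega_j+2\cdot2^{-K})=\eta\omega_j+\sigma$ in absolute value.

(c) Let $y$ attain $X_{\lambda'}(x)$. We may assume that $D(x,y)\subseteq B(v,R+1)$. Partition $D(x,y)$ by Lemma 2, and pick $j_s\in P_s$.

Apply (b) with $\lambda=0$ and $C=P_s\cup Z_s$. It shows that changing one cell of $Z_s$, in any configuration, changes $\psi_\omega$ by at most $2\omega_{j_s}+\sigma$. Restore all cells of the sets $Z_s$ to their values in $x$. Additivity then gives

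$$X_{\lambda'}(x)\le\sum_s\big[g_{\lambda'}(y|P_s)+|Z_s|(2\omega_{j_s}+\sigma)\big].$$

We have $h_{\lambda'}(y|P_s)\le H_{P_s}-4\eta|P_s|$. By (b), the term with index $s$ is at most

$$\omega_{j_s}\big(H_{P_s}-4\eta|P_s|+\eta+2\eta|P_s|\big)+k\sigma\le\omega_{j_s}(H_{P_s}-\eta)+k\sigma.$$

There are at most $N$ terms, so one of them proves the claim. ∎

Put $\lambda_l=12\eta l$. The friction in phase $l$ then satisfies $\mu=\lambda_l+8\eta=\lambda_{l+1}-4\eta$. Let $x$ be the anchors at the end of Algorithm I. Call a cell $v$ **fragile** if there are a connected set $P\ni v$ with $|P|\le k$ and a configuration $y$ with $D(x,y)\subseteq P$ such that $h_{\lambda_m}(y)>3\eta$.

**Lemma 5.** If $v_1,\dots,v_\ell$ have pairwise distances greater than $R'$, then they are all fragile with probability at most $\delta_0^{\,\ell}$.

*Proof.* Fix a cell $v$. Say that an epoch has a **fault** if some cluster meeting $B(v,R+1)$ is not successful. A given cell lies in a cluster of more than $K$ cells with probability at most $(e\Lambda p)^K\le2^{-K}$. By Lemma 3, the conditional probability of a fault is therefore at most $2N2^{-K}\le N\sigma$.

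*One epoch.* Consider an epoch of phase $l$, with anchors $x$ before it and $x'$ after it. Write $\lambda=\lambda_l$ and $\lambda'=\lambda_{l+1}$. For $0\le s\le1$, put

$$Q_s=X_\lambda+sX_{\lambda'}.$$

Let $C$ be a successful cluster, let $j$ be any of its cells, and put $y=x'|C$. If $y\ne x$, then

$$h_\lambda(y)+sh_{\lambda'}(y)=(1+s)h_\mu(y)+(8-4s)\eta|D(x,y)|\ge H_C+2\eta.$$

If $y=x$, then $H_C\le\eta$. In both cases, Lemma 4(b) gives

$$g_\lambda(y)+sg_{\lambda'}(y)\ge\omega_j(H_C-\eta)^+-2\sigma.$$

At most $N$ clusters meet $B(v,R+1)$, and the other clusters do not affect $g_\lambda$ or $g_{\lambda'}$. So, in an epoch without a fault, Lemma 4(a) and additivity give

$$Q_s(x')\le Q_s(x)+2N\sigma-\sum_C\omega_{j(C)}(H_C-\eta)^+.\qquad(5)$$

The sum runs over the clusters meeting $B(v,R+1)$, and $j(C)$ is any cell of $C$.

Suppose that $X_{\lambda'}(x)>0$, and let $P$ be the set from Lemma 4(c). It is a cluster with probability at least $(p(1-p)^\Lambda)^k\ge(12\Lambda)^{-k}$. By Eq. (3), the fault probability is at most $1/\tau\le\frac12(12\Lambda)^{-k}$. Thus, with probability at least $\frac12(12\Lambda)^{-k}\ge N/\tau$, the set $P$ is a cluster and there is no fault. Since $k\le N$, Eq. (5) yields

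$$E\big[Q_s(x')\,\mathbf 1_{\text{no fault}}\mid\text{past}\big]\le Q_s(x)+3N\sigma-\frac{X_{\lambda'}(x)}\tau=Q_{s-1/\tau}(x)+3N\sigma\qquad(6)$$

for $1/\tau\le s\le1$. If $X_{\lambda'}(x)=0$, Eq. (6) follows directly from Eq. (5).

*A supermartingale.* Define a process $W$ as follows. After $t$ epochs of phase $l$, where $0\le t<\tau$, put

$$W=2^l\Big(X_{\lambda_l}+\frac t\tau X_{\lambda_{l+1}}\Big).$$

At the end of the algorithm, put $W=2^mX_{\lambda_m}$. From the first fault onward, put $W=2^m\eta$ instead.

The passage from one phase to the next cannot increase $W$, because

$$2^l\big(X_{\lambda_l}+X_{\lambda_{l+1}}\big)\ge2^{l+1}X_{\lambda_{l+1}}.$$

By Eqs. (6) and (3), the conditional expected increase of $W$ in one epoch is at most $2^m\cdot4N\sigma\le1/(m\tau)$. Let $\widehat W$ be $W$ plus the fraction of the $m\tau$ epochs that remain. Then $\widehat W$ is a nonnegative supermartingale, and its initial value is at most $2N+1\le3N$.

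Suppose that $v$ is fragile and no fault occurred. Lemma 4(b) with $j=v$ gives $X_{\lambda_m}\ge3\eta-\eta-\sigma\ge\eta$ at the end, since $\sigma\le\eta$ by Eq. (3). So, with or without a fault, the final value of $\widehat W$ is at least $2^m\eta$ whenever $v$ is fragile.

*Distant cells.* Given the past, the next value of $\widehat W$ depends only on the new coins and payoff noise of the cells in $B(v,R+K+1)$. Indeed, the activation coins in this ball determine whether a cluster meeting $B(v,R+1)$ has more than $K$ cells, and each smaller cluster evolves on its own.

These balls are disjoint for $v_1,\dots,v_\ell$. The next values of their $\ell$ processes are therefore conditionally independent, and the product of the processes is a supermartingale. Markov's inequality gives the bound $(3N/(2^m\eta))^\ell$. ∎

**Theorem 1.** Consider a potential local rule on a network satisfying Eq. (2). Algorithm I runs for at most $\exp(\mathrm{poly}(\Lambda,r,1/\varepsilon))$ rounds, independently of $n$. For any initial anchors and any $\delta$, with probability at least $1-\delta$ the final anchors $x$ satisfy

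$$\psi(y)-\psi(x)\le\frac\varepsilon4|S|+N'\log_2\frac{2n}\delta\qquad(7)$$

for every connected set $S$ and every $y$ with $D(x,y)\subseteq S$.

*Proof.* The running time is $2m\tau IM$, which satisfies the stated bound.

Let $\mathcal F$ be the set of fragile cells. Partition $D(x,y)$ by Lemma 2. A piece $P_s$ that contains a non-fragile cell gains at most $(\lambda_m+3\eta)|P_s|$. Any other piece gains at most $|P_s|$. The sets $Z_s$ together account for at most $\eta|S|$. By Lemma 1,

$$\psi(y)-\psi(x)\le(12m+4)\eta|S|+|S\cap\mathcal F|\le\frac\varepsilon8|S|+|S\cap\mathcal F|.$$

If Eq. (7) fails, some connected set $S$ therefore has

$$|S\cap\mathcal F|>\frac\varepsilon8|S|+N'\log_2\frac{2n}\delta.$$

Choose a maximal subset of $S\cap\mathcal F$ with pairwise distances greater than $R'$, and let $\ell$ be its size. Then $\ell N'\ge|S\cap\mathcal F|$. Hence $\ell>\log_2(2n/\delta)$ and $2|S|\le\Theta\ell$.

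Order the chosen cells along a depth-first tour of a spanning tree of $S$. Their consecutive distances $t_1,\dots,t_{\ell-1}$ sum to at most $\Theta\ell$. By Eq. (2), the number of sequences of $\ell$ distinct cells with this property is at most

$$n\sum_{t_1,\dots,t_{\ell-1}\ge1}e^{\ell-\sum_a t_a/\Theta}\prod_a\Lambda t_a^d\le n\Gamma^\ell.$$

By Lemma 5 and Eq. (4), the probability that Eq. (7) fails is at most

$$\sum_{\ell>\log_2(2n/\delta)}n2^{-\ell}\le\delta.\qquad∎$$

Eq. (7) applies to all connected sets, including long thin ones. A cascade of moves that gain $\varepsilon/2$ each would violate it once the cascade contained more than $O(\log n)$ cells.

## 4. Cellular learning automata with logarithmic convergence time

### 4.1. The settling algorithm

The complete scheme is given in Fig. (2). Put

$$a=\frac\varepsilon{16},\qquad\kappa=\frac{\ln(6\Lambda)}a,\qquad\chi=2^d\Lambda,\qquad\rho=\frac{e^{-\kappa\chi}}{4\Lambda},$$

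$$s_0=N'\log_2\frac{6n}\delta,\qquad t_0=\ln\frac{3n}\delta,\qquad J=\Big\lceil\frac{\chi\kappa}\rho\Big(s_0+\frac{2t_0}\kappa+1\Big)\Big\rceil.$$

Here $n$ may be replaced by a known upper bound.

```
Algorithm II (cell i)
1. Run Algorithm I.
2. For stage j = 1, ..., J:
   a. Estimate the payoff of each super-action against the neighbors'
      anchors, and decide whether to be restless (Lemma 6).
   b. Toss a coin that shows heads with probability ρ. If restless and
      the coin shows heads, move the anchor to the estimated best response.
3. Play the anchor forever.
```
Figure 2. Pseudocode of the proposed CLA.

We need the following two properties for all cells and stages.

- **(S1)** The estimated best response of a restless cell truly gains at least $\varepsilon/2$. A cell that is not restless cannot gain more than $\varepsilon$.
- **(S2)** If a cell is not restless in stage $j$, and none of its neighbors moves in that stage, then it is not restless in stage $j+1$.

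The second property prevents estimation noise from starting a cascade shortly before the end. Below, $C$ denotes a constant of size at most $\exp(\mathrm{poly}(\Lambda,r,1/\varepsilon))$, whose value may change between occurrences. In particular, $J\le C\log(n/\delta)$.

### 4.2. Convergence analysis of the proposed CLA

**Lemma 6.** Step 2 can be implemented so that (S1) and (S2) hold with probability at least $1-\delta/3$. Its total number of rounds is at most:

- $C\log(n/\delta)$ for observing cells;
- $C\log^4(n/\delta)$ for payoff-based cells;
- $C\log^2(n/\delta)$ for payoff-based cells, if all mean payoffs are integer multiples of $2\varepsilon$.

*Proof.* *Observing cells.* Before the first stage, all cells play uniformly at random for $C\log(n/\delta)$ rounds, without changing their anchors. Each cell records its average payoff for every pattern of super-actions on $B(i,1)$. There are at most $2^{r\Lambda}$ patterns, and each has probability at least $2^{-r\Lambda}$. By the Chernoff and Hoeffding bounds, all entries of all tables are within $\varepsilon/8$ of the truth with probability at least $1-\delta/3$.

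The tables are then kept fixed. A stage is a single round in which all cells play their anchors. A cell is restless if its table shows a gain greater than $3\varepsilon/4$. Both properties follow.

*Payoff-based cells.* In each round of a stage, each cell independently tries a uniform super-action with probability $\varepsilon/(32\Lambda)$, and otherwise plays its anchor. The expected payoff of trying a given super-action depends only on the neighbors' anchors. It is within $\varepsilon/32$ of the mean payoff against those anchors.

With $CJ^2\log(n/\delta)$ rounds per stage, all these expectations are estimated within $\alpha=\varepsilon/(64J)$, with probability at least $1-\delta/3$. A cell is restless in stage $j$ if its estimated gain exceeds $5\varepsilon/8+4\alpha j$.

This threshold lies between $5\varepsilon/8$ and $11\varepsilon/16$, and estimated gains are within $\varepsilon/8$ of true gains. This proves (S1). If no anchor in $B(i,1)$ changes, the estimated gain rises by at most $4\alpha$ between two stages. This proves (S2).

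If the mean payoffs are multiples of $2\varepsilon$, it suffices to take $\alpha=\varepsilon/32$, which needs $C\log(n/\delta)$ rounds per stage. Rounding then recovers the exact means, and a cell is restless if it has a positive gain. ∎

For a set $S$ of cells, define three counts over the $J$ stages:

- $\mathrm{mv}(S)$ is the number of moves made by cells of $S$;
- $\mathrm{cl}(S)$ is the number of these moves at which some neighbor's coin also showed heads;
- $\mathrm{ac}(S)$ is the number of stages in which $S$ contains a restless cell.

**Lemma 7.** With probability at least $1-\delta/3$, every connected set $S$ satisfies

$$\mathrm{cl}(S)<a\,\mathrm{mv}(S)+a|S|+\frac{t_0}\kappa-\frac{\rho\,\mathrm{ac}(S)}{2\chi\kappa}.\qquad(8)$$

*Proof.* Condition on everything that precedes the coin tosses of a stage, and let $U$ be the set of restless cells in $S$. Let $\xi_i$ indicate heads at $i$, and let $c_i$ indicate heads at some neighbor of $i$. Put $f_i=\exp(\kappa\xi_i(c_i-a))$. Then

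$$Ef_i^{\chi}\le1-\rho+\rho\big(e^{-\kappa\chi a}+\Lambda\rho e^{\kappa\chi}\big)\le1-\rho/2.$$

Color the cells with $\chi$ colors so that cells within distance 2 have different colors. Variables $f_i$ of the same color are independent. Hölder's inequality over the colors gives

$$E\prod_{i\in U}f_i\le\prod_{i\in U}(Ef_i^\chi)^{1/\chi}\le e^{-\rho|U|/(2\chi)}.$$

Iterating over the stages, we obtain

$$E\exp\Big(\kappa\big(\mathrm{cl}(S)-a\,\mathrm{mv}(S)\big)+\frac{\rho\,\mathrm{ac}(S)}{2\chi}\Big)\le1.$$

By Markov's inequality, Eq. (8) fails for $S$ with probability at most $e^{-\kappa a|S|-t_0}=(6\Lambda)^{-|S|}\delta/(3n)$. Finally,

$$\sum_S(6\Lambda)^{-|S|}\le n\sum_{s\ge1}(e\Lambda)^{s-1}(6\Lambda)^{-s}\le n.\qquad∎$$

**Theorem 2.** Consider a potential local rule on a network satisfying Eq. (2), in the model of Section 2.1. Let the cells run Algorithm II with the parameters $\Lambda,d,r,\varepsilon,n,\delta$, from any initial anchors. With probability at least $1-\delta$, they play a fixed $\varepsilon$-compatible configuration from round $T$ onward, where:

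(a) $T\le C\log(n/\delta)$ for observing cells;

(b) $T\le C\log^4(n/\delta)$ for payoff-based cells;

(c) $T\le C\log^2(n/\delta)$ for payoff-based cells, if all mean payoffs are integer multiples of $2\varepsilon$. In this case the configuration is an exact equilibrium.

For fixed $d$, the constant satisfies $C\le\exp(\mathrm{poly}(\Lambda,r,1/\varepsilon))$.

*Proof.* The running times follow from Theorem 1 and Lemma 6. With probability at least $1-\delta$, the following all hold: Eq. (7) with $\delta/3$ in place of $\delta$, the properties (S1) and (S2), and Eq. (8). We show that no cell is then restless in stage $J$. By (S1), this proves the theorem.

Suppose that a cell $i^*$ is restless in stage $J$. Consider the set consisting of $i^*$ and all cells that move in some stage. Let $S$ be the component of this set that contains $i^*$. Then

$$\mathrm{mv}(S)\ge|S|-1,$$

and no cell outside $S$ that is adjacent to $S$ ever moves.

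Suppose that a cell of $S$ is restless in stage $j+1$. By (S2), either it was restless in stage $j$, or one of its neighbors moved in stage $j$. In the second case, that neighbor was restless and belongs to $S$. Backward induction gives $\mathrm{ac}(S)=J$.

Let $x$ be the anchors after Algorithm I. Let $y$ equal the final anchors on $S$ and equal $x$ elsewhere. Pass from $x$ to $y$ by replaying the moves of $S$ one at a time, stage by stage. A move at which no neighbor's coin showed heads raises $\psi$ by at least $\varepsilon/2$. Any other move changes $\psi$ by at least $-1\ge\varepsilon/2-2$. Hence, by Eq. (7),

$$\frac\varepsilon2\mathrm{mv}(S)-2\,\mathrm{cl}(S)\le\psi(y)-\psi(x)\le\frac\varepsilon4|S|+s_0.$$

Substituting Eq. (8), with $a=\varepsilon/16$, gives

$$\frac{\rho J}{\chi\kappa}<\frac{3\varepsilon}8\big(|S|-\mathrm{mv}(S)\big)+s_0+\frac{2t_0}\kappa\le s_0+\frac{2t_0}\kappa+1.$$

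This contradicts the choice of $J$. ∎

If observing cells already know their own functions $u_i$, they need no tables and can continue the stages indefinitely. The scheme then uses neither $n$ nor $\delta$, and (a) holds for every $\delta$.

### 4.3. On the complexity of reaching a compatible point

We now show that three features of Theorem 2 cannot be removed. Call a scheme **improving** if a cell changes its choice at most once per round, and only to a super-action with a strictly larger mean payoff against the current choices of its neighbors. Any number of cells may change together.

We use two known results.

- In oriented site percolation on $\mathbb Z^2$ with site probability greater than $3/4$, the origin starts an infinite oriented path with positive probability [14].
- Suppose that two parties hold subsets of a universe of size $u$ that share at most one element. Deciding whether the subsets intersect, with error at most $1/3$, requires $\Omega(u)$ bits of randomized communication [15].

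**Theorem 3.**

(a) Let $\varepsilon<1/2$. On a path with two actions per cell, any scheme that is $\varepsilon$-compatible in round $T$ with probability $1-\delta$, for every potential local rule, has $T\ge\log_2(n/\delta)-2$.

(b) Let $\varepsilon<1/20$. There is a potential local rule on subgraphs of $\mathbb Z^2$, with 16 actions per cell, for which every improving scheme started from a uniformly random configuration needs $\Omega(\sqrt n)$ rounds to become $\varepsilon$-compatible, with probability bounded away from zero.

(c) For every large integer $b$, there is a network with $d=1$, $\Lambda=3(b+1)$ and $n=\Theta(b2^{b/3})$ with the following property. Any scheme that becomes $\frac1{64b}$-compatible with probability $2/3$, for all potential local rules with at most two actions per cell, needs at least $\lfloor2^{b/3}\rfloor$ rounds. This holds even if payoffs are noise-free and cells have identifiers, know their own rules, observe their neighbors and send them $O(\log n)$-bit messages.

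*Proof of (a).* Give each cell an independent, uniformly chosen correct action. In each round, its payoff is a fair coin with probability $1/2$. Otherwise, the payoff is the indicator that the cell played correctly. The means are $3/4$ and $1/4$, and their sum over the cells is a potential.

With probability $2^{-T}$, the first $T$ payoffs of a cell are all fair coins. Nothing observed in the network then depends on its correct action. So all cells play correctly in round $T$ with probability at most $(1-2^{-T-1})^n$. Comparing this with $1-\delta\ge e^{-2\delta}$ proves the claim.

*Proof of (b).* Take an $L\times L$ grid with its edges oriented right and up. Place a cell on every vertex and every edge, so that $n=\Theta(L^2)$. One action of each cell is "on" ($z=1$), and the other fifteen are "off" ($z=0$). Put

$$\psi=\sum_{e=(u\to v)}\Big(z_uz_e+3z_ez_v-\frac{z_e}2\Big)-\sum_v\Big(3\,\mathrm{indeg}(v)-\frac12\Big)z_v.$$

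A cell receives the sum of the monomials that involve it, rescaled by $t\mapsto(t+6)/10$.

A vertex prefers to be on exactly when all its incoming edges are on. An edge prefers to be on exactly when one of its ends is on. Every preference has a margin of at least $1/20$. By induction along the orientation, an $\varepsilon$-compatible configuration has every cell on.

Call a vertex closed if it and its incoming edges are initially off. These events are independent and have probability at least $(15/16)^3>3/4$. Let $v$ be closed and let $e=(u\to v)$. Under an improving scheme, $v$ cannot turn on before $e$ does, and $e$ cannot turn on before $u$ or $v$ does. Thus $v$ first turns on later than $u$.

By [14], with probability bounded away from zero, an oriented path of $L$ closed vertices ends at the upper right corner. That corner then stays off for at least $L-1$ rounds.

*Proof of (c).* Put $L=\lfloor2^{b/3}\rfloor$. Take teams $0,1,\dots,L$, each a clique of $b+1$ cells, and join consecutive teams completely. Team $t$ plays a word $z_t\in\{0,1\}^b$ and a flag $o_t\in\{0,1\}$.

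Let $\mathcal X,\mathcal Y\subseteq\{0,1\}^b$ satisfy $\mathcal X\cap\mathcal Y=\{s\}$. Put $\mathcal A_t=\mathcal X$ for odd $t$ and $\mathcal A_t=\mathcal Y$ for even $t$. The cells of team 0 have one action each, with $z_0=s$ and $o_0=1$. With $d_H$ denoting Hamming distance, define

$$\psi=\sum_{t=1}^L\Big(3o_{t-1}o_t\mathbf 1[z_{t-1}=z_t]-o_t-8o_t\mathbf 1[z_t\notin\mathcal A_t]-\frac{o_{t-1}(1-o_t)}{2b}\,d_H(z_{t-1},z_t)\Big).$$

A cell of team $t\ge1$ receives the sum of the terms that involve its team, rescaled by $y\mapsto(y+10)/16$. Its rule depends on $\mathcal A_t$, but not on the other set. In a $\frac1{64b}$-compatible configuration, no cell can raise $\psi$ by $1/(2b)$ or more.

In such a configuration, $o_t=1$ implies $z_t\in\mathcal A_t$, since otherwise clearing the flag gains at least $9-6-1/2$. Assume that $o_{t-1}=1$ and $z_{t-1}=s$. There are three cases to exclude.

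- If $o_t=1$ and $z_t\ne s$, team $t$ earns neither equality reward. The reward shared with team $t+1$ would require $z_t\in\mathcal X\cap\mathcal Y$. Clearing the flag gains at least $1/2$.
- If $o_t=0$ and $z_t\ne s$, correcting one bit gains $1/(2b)$.
- If $o_t=0$ and $z_t=s$, setting the flag gains at least $3-1-1/2$.

Hence $o_t=1$ and $z_t=s$. By induction, $z_L=s$.

Suppose that a scheme succeeds in a round $T<L$. Information travels one team per round, so the law of $z_L$ in that round does not depend on the word assigned to team 0.

Two parties holding $\mathcal X$ and $\mathcal Y$ can now simulate the odd and the even teams respectively, with $z_0=0^b$. They exchange all actions and messages, which costs $L^2b^{O(1)}=o(2^b)$ bits. They then test whether $z_L$ lies in both sets. If the sets share one element, the test succeeds with probability at least $2/3$. If they are disjoint, it never succeeds. This contradicts [15]. ∎

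Part (a) shows that Theorem 2(a) has the optimal order in $n$ and $\delta$. Part (b) shows that random initialization cannot replace the preparation period. In part (c), $\log n=O(\Lambda)$ and $1/\varepsilon=O(\Lambda)$, so the constant $C$ must be at least $2^{\Omega(\Lambda)}$ in this regime. The bound there is $\Omega(n/\log n)$, which means that synchronous updating saves at most polylogarithmic factors over sequential improvement on these networks.

## 5. Case study: channel assignment in multi-radio wireless networks

### 5.1. System model

Place $n$ nodes in the plane, with at most $\nu$ nodes in any unit square. The conflict graph may be any graph in which adjacent nodes are within distance 1. Eq. (2) then holds with $d=2$ and $\Lambda=9\nu$.

Node $i$ has its own list of at most $r$ available channels. It tunes its $K_i$ radios to distinct channels from this list. A radio on channel $c$ obtains the rate $1/Y_{ic}$, where $Y_{ic}-1$ is the number of neighbors using $c$. The utility of the node is the sum of its rates. This is the channel sharing game of [16], which was used for the comparisons in [3].

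### 5.2. Channel assignment based on the proposed CLA

The sum of the rates need not be a potential local rule. However, a node receives one signal per radio, so it can invert each signal separately and use the payoff

$$u_i(x)=1-\frac1{r\Lambda}\sum_{c\in x_i}(Y_{ic}-1).$$

This is a potential local rule. Its potential is $-1/(r\Lambda)$ times the number of pairs consisting of an edge and a channel used at both ends.

All values of $u_i$ are multiples of $1/(r\Lambda)$. With $\varepsilon=1/(2r\Lambda)$, an $\varepsilon$-compatible configuration therefore has every node on $K_i$ of its least loaded channels. Such a choice also maximizes the sum of its rates. Theorem 2 gives the following result.

**Corollary 1.** For fixed $\nu$ and $r$, Algorithm II reaches an exact pure Nash equilibrium of the channel sharing game with probability at least $1-\delta$. It takes $O(\log(n/\delta))$ rounds if nodes observe their neighbors' channels, and $O(\log^2(n/\delta))$ rounds if they measure only the exact rates of their own radios.

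## 6. Discussion

The results determine how the convergence time scales with the size of the network. They do not provide practical parameter values. Theorem 3(c) excludes polynomial constants for general rules, but special rules may allow much smaller ones.

The proposed scheme is deliberately not improving. During preparation, a cell may accept a loss because its neighbors can then gain more. By Theorem 3(b), some departure from individual improvement is necessary. We assume that the cells follow the algorithm, and we do not analyze their incentives to deviate during learning.

Polynomial growth is used to split a large improvement into small ones and to count sequences of fragile cells. We prove no upper bound for networks of exponential growth. For payoff-based cells, a gap also remains between the lower bound $\log n$ and the upper bounds $\log^2n$ and $\log^4n$.

## 7. Conclusion

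On networks of polynomial growth, a CLA with a potential local rule can bring every cell within a fixed tolerance of its best response in logarithmic time, when cells observe their neighbors. Polylogarithmic time suffices when they see only their own reinforcements. Neither result requires messages, identifiers or knowledge of the rule. The key step is a preparation period of fixed length, after which no long cascade of improvements is possible with high probability.
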